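\documentclass[11pt]{article}
\usepackage{fullpage,hyperref,amsmath,amssymb,amsfonts,amsthm}

\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbb{I}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Worst-Case Factorization Length of Invertible Block Factorizable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many block diagonal factors with blocks of size at most $2$ are needed to represent an invertible matrix exactly. Over an infinite field, we prove that the worst case for matrices of size $N$ is $4N/3+O(N^{2/3})$. The constant $4/3$ is attained by explicit $(0,1)$ matrices, although $N$ factors suffice for unitary matrices and for generic complex matrices. For matrices that have bandwidth $w$ together with their inverse, we show over any field that $4w$ factors suffice, and we construct matrices that need $17w/8-O(1)$. Hence the bound $2w-1$ for banded permutations fails for general matrices by a constant factor. The exact constant in the banded case remains open. The proofs view a factorization as a circuit that transports a chain of projections, and they track the common subprojections of two such chains.
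\end{abstract}

\section{Introduction}

For an invertible matrix $A\in M_{N\times N}(\K)$ over a field $\K$, we define its \emph{length} by
\begin{equation}
\ell(A)=\min\{L\ge 1 \mid A=F_1F_2\cdots F_L\},
\end{equation}
where each $F_t$ is a \emph{layer}, that is, a block diagonal matrix with blocks of size $1$ or $2$. Temme and Wocjan \cite{TW12} showed that such a factorization of a complex matrix allows one to compute its permanent in time $O(N2^{3L^2})$. They asked which matrices have short factorizations. From results of Strang \cite{Strang10,Strang11} they derived $\ell(A)\le 2w(2w+1)$ whenever $A$ and $A^{-1}$ have bandwidth $w$, meaning that their entries vanish for $|i-j|>w$. The proof first writes $A=BC$, where $B$ and $C$ have dense diagonal blocks of size at most $2w$. It then factors each block of size $n$ into $n(n+1)/2$ layers. In this article, we examine how far the dense bound and the banded bound can be lowered.

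We first recall what is known for dense matrices. Every unitary matrix is a product of $N$ layers \cite{Clements16}. The products of $N$ layers form a constructible set, and the unitary group is Zariski dense in $GL_N(\C)$. Therefore $N$ layers also suffice for a generic complex matrix. For arbitrary invertible matrices, Kutin, Moulton and Smithline \cite[Section 7]{KMS07} gave a construction from two sorting networks, which uses $2N$ layers. They work over $\mathbb{F}_2$, but the method extends to any field. Products of general tridiagonal matrices are studied in \cite{Ye16,JK26}, and \cite{JK26} contains a $4\times4$ example for which exact and approximate factorizations differ in length.

For banded matrices, inserting the bound $2N$ into the decomposition $A=BC$ gives $\ell(A)\le 8w$. We regard this as known. For permutation matrices, Strang conjectured the bound $2w-1$. It was proved by Panova \cite{Panova12}, by Albert, Li, Strang and Yu \cite{ALSY11}, and by Samson and Ezerman \cite{SE10}, and it is tight.

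These results suggest that the worst cases are about $N$ and $2w$, and we are not aware of earlier lower bounds with larger leading constants. We show that both values are too small, and we find the correct constant for dense matrices.

\bigskip
\noindent{\bf Main result:}
\begin{enumerate}
\item Over an infinite field,
\[
4\lfloor N/3\rfloor-1\;\le\;\max_{A\in GL_N(\K)}\ell(A)\;\le\;\tfrac43N+O(N^{2/3}).
\]
\item Over any field, for $w\ge8$ and $N\ge4w$,
\[
17\lfloor w/8\rfloor-1\;\le\;\max_A\ell(A)\;\le\;4w,
\]
where the maximum is over all $A\in GL_N(\K)$ such that $A$ and $A^{-1}$ have bandwidth $w$. The upper bound holds for all $w\ge1$ and all $N$.
\end{enumerate}
Both lower bounds are given by explicit $(0,1)$ matrices and hold over every field.

\bigskip
A product of $L$ invertible layers and its inverse have bandwidth $L$. Thus, for an invertible matrix that is not diagonal, the larger of the bandwidths of $A$ and $A^{-1}$ determines $\ell(A)$ up to a factor of $4$.

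Our results concern the factorization and do not give a faster algorithm for the permanent. The bound $L\le4w$ lowers the exponent obtained in \cite{TW12} for banded matrices with banded inverses from $O(w^4)$ to $O(w^2)$. However, Cifuentes and Parrilo \cite{CP16} already compute the permanent of any banded matrix with $\widetilde O(N4^w)$ operations.

\section{Factorizations as circuits acting on frames}

\subsection{Frames and circuits}

For two projections on the same space, we write $P\le Q$ if $\im P\subseteq\im Q$ and $\ker P\supseteq\ker Q$. Projections need not be orthogonal. A \emph{flag} is a chain of subspaces with one member of each dimension.

\begin{definition}
A frame on a space of dimension $N$ is a chain of projections $0=P_0\le P_1\le\dots\le P_N=\ii$, where $P_i$ has rank $i$. We call the index $i$ a cut, and we put $P_i=0$ for $i<0$ and $P_i=\ii$ for $i>N$. A circuit of depth $L$ is a sequence of frames $P(0),\dots,P(L)$ such that $P(t-1)$ and $P(t)$ never differ at two adjacent cuts.
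\end{definition}

Equivalently, a frame is an increasing flag $V_i=\im P_i$ together with a decreasing flag $W_i=\ker P_i$ such that $V_i$ and $W_i$ are complementary for every $i$. In a circuit, we write $V_i(t)$ and $W_i(t)$ for these spaces at time $t$.

In the \emph{frame of a matrix} $A$, the first $i$ columns span $V_i$ and the other columns span $W_i$. Every frame on $\K^N$ arises from an invertible matrix, which is unique up to scaling its columns.

\begin{lemma}\label{lem:circuit}
For $L\ge1$, we have $\ell(A)\le L$ if and only if a circuit of depth $L$ leads from the frame of $\ii$ to the frame of $A$.
\end{lemma}

\begin{proof}
The frames of $B$ and $BF$ agree at the cut $i$ if and only if $F$ is block diagonal with blocks of sizes $i$ and $N-i$. Hence they differ at no two adjacent cuts if and only if $F$ is a layer. Apply this to the partial products $F_1\cdots F_t$. A final scaling of the columns can be absorbed into $F_L$.
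\end{proof}

A \emph{gate at the cut $i$} changes only $P_i$. It amounts to right multiplication by a matrix with a single $2\times2$ block, so gates whose cuts differ by at least $2$ commute. We may therefore turn a sequence of gates into a circuit by any assignment of layers that obeys the following \emph{scheduling rule}: of two gates at equal or adjacent cuts, the earlier one is placed in a strictly earlier layer.

\begin{lemma}\label{lem:cone}
Let $s$ and $t$ be two times in a circuit and let $\theta=|s-t|$.
\begin{enumerate}
\item $P_{i-\theta}(s)\le P_i(t)\le P_{i+\theta}(s)$.
\item For $0\le y\le\theta$, the space $W_i(t)\cap W_{i-\theta+2y}(s)$ has codimension at most $y$ in $W_i(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=1$. The two frames agree at the cut $i$ or at the cut $i+1$, and in either case $P_i(t)\le P_{i+1}(s)$. Iterating, and exchanging $s$ with $t$, gives the first claim.

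For $\theta=1$ we have just seen that $W_i(t)\subseteq W_{i-1}(s)$, and that $W_{i+1}(s)$ is a subspace of $W_i(t)$ of codimension at most $1$. In general, we pass from $t$ to $s$ by $\theta-y$ steps of the first kind and $y$ steps of the second kind. The codimensions add up to at most $y$.
\end{proof}

\subsection{Common subprojections}

We denote by $P^*$ the transpose of $P$, which acts on the dual space.

\begin{definition}
Let $P$ and $Q$ be projections of ranks $a$ and $b$ on a space of dimension $d$. Their overlap $\rho(P,Q)$ is the rank of the evaluation pairing between
\[
Z=\im P\cap\im Q\qquad\mbox{and}\qquad Z^*=\im P^*\cap\im Q^*.
\]
Their defect is $\delta(P,Q)=a+b-d-\rho(P,Q)$.
\end{definition}

\begin{lemma}\label{lem:overlap}
The overlap and the defect have the following properties.
\begin{enumerate}
\item $\rho(P,Q)$ is the largest rank of a projection $C$ with $C\le P$ and $C\le Q$.
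\item $\rho(P,Q)=\dim Z-\dim\big(Z\cap(\ker P+\ker Q)\big)$. The subtracted term is at most the codimension of $\ker P\cap\ker Q$ in $\ker Q$.
\item $\delta(P,Q)\le\min\{d-a,\,d-b,\,a+b-d\}\le d/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
A projection $C$ is the same as a pair of subspaces $\im C$ and $\im C^*$ on which the pairing is perfect. It lies below $P$ and $Q$ if and only if these subspaces lie in $Z$ and $Z^*$. This proves the first claim.

The annihilator of $Z^*$ is $\ker P+\ker Q$, which gives the formula in the second claim. The intersection of this sum with $\im P$ has dimension $\dim(\ker P+\ker Q)-\dim\ker P$, which gives the estimate.

Since $\dim Z\ge a+b-d$, the second claim implies $\delta\le d-b$, and by symmetry $\delta\le d-a$. Also $\delta\le a+b-d$ because $\rho\ge0$. These three bounds add up to $d$.
\end{proof}

\section{Matrices without short factorizations}

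The field is arbitrary in this section. A circuit can be padded by repeating a frame, so to prove $\ell(A)>L$ it suffices to exclude circuits of depth exactly $L$.

\subsection{Dense matrices}

\begin{theorem}\label{thm:denselower}
Let $k=\lfloor N/3\rfloor\ge1$. The matrix
\[
A=\begin{pmatrix}\ii_k&0&0\\0&\ii_k&\ii_k\\ \ii_k&0&\ii_k\end{pmatrix}\oplus\ii_{N-3k}
\]
satisfies $\ell(A)\ge4k-1$.
\end{theorem}

\begin{proof}
Let $P$ and $Q$ be the frames of $\ii$ and $A$. The images of $P_{2k}$ and $Q_{2k}$ intersect in the span of $e_{k+1},\dots,e_{2k}$. For $1\le j\le k$ we have $e_{2k+j}\in\ker P_{2k}$ and $e_{k+j}+e_{2k+j}\in\ker Q_{2k}$. Thus the intersection lies in the sum of the kernels, and $\rho(P_{2k},Q_{2k})=0$.

In a circuit of depth $4k-2$ from $P$ to $Q$, the rank one projection $P_1(2k-1)$ would lie below both $P_{2k}$ and $Q_{2k}$ by Lemma~\ref{lem:cone}. This contradicts Lemma~\ref{lem:overlap}.
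\end{proof}

\subsection{Banded matrices with banded inverses}

The banded example uses two points of the circuit. At the later point, certain vectors are barred from the image. They are then also barred at the earlier point, which leaves the kernel too little time to reach its final position.

We define a $32\times32$ matrix $M$ by its columns $m_1,\dots,m_{32}$, where $0\le y\le3$ and $0\le z\le2$:
\[
\begin{array}{lcl@{\qquad\qquad}lcl}
m_{1+y}&=&e_{9+y}, & m_{17+y}&=&e_{25+y},\\
m_{5+y}&=&e_{2+y}, & m_{21+y}&=&e_{18+y},\\
m_{9}&=&e_{1}, & m_{25}&=&e_{17},\\
m_{10+y}&=&e_{2+y}+e_{13+y}+e_{18+y}, & m_{26+y}&=&e_{18+y}+e_{29+y},\\
m_{14+z}&=&e_{6+z}, & m_{30+z}&=&e_{22+z}.
\end{array}
\]
The basis vectors that are not themselves columns are
\[
e_{13+y}=m_{10+y}-m_{5+y}-m_{21+y}\qquad\mbox{and}\qquad e_{29+y}=m_{26+y}-m_{21+y}.
\]
In each of these equations, the index on the left differs from every index on the right by $3$ or $8$. Hence $M$ is invertible, and $M$ and $M^{-1}$ have bandwidth $8$.

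\begin{theorem}\label{thm:bandlower}
Let $k\ge1$ and $N\ge32k$. The matrix $A=(M\otimes\ii_k)\oplus\ii_{N-32k}$ and its inverse have bandwidth $8k$, and $\ell(A)\ge17k-1$.
\end{theorem}

\begin{proof}
The claim on the bandwidth follows from that for $M$. Put $E_j=e_j\otimes\K^k$, and call the components of a vector in $E_j$ its $j$th block. Assume that a circuit of depth $L=17k-2$ leads from the frame of $\ii$ to the frame of $A$. We consider the projections
\[
\Pi=P_{11k}(6k)\qquad\mbox{and}\qquad\Pi'=P_{18k}(10k).
\]
Lemma~\ref{lem:cone} gives $\Pi\le\Pi'$ and
\begin{align}
P_{5k}(0)&\le\Pi\le P_{17k}(0), & \Pi&\le P_{22k}(L),\label{eq:early}\\
P_{8k}(0)&\le\Pi'\le P_{28k}(0), & P_{11k}(L)\le\Pi'&\le P_{25k}(L).\label{eq:late}
\end{align}
We proceed in three steps.
\begin{enumerate}
\item
By (\ref{eq:early}), a vector $v\in\im\Pi$ has the form $\sum_{j\le22}m_j\otimes\xi_j$ and lies in $E_1+\dots+E_{17}$. Its blocks $20$ and $21$ are $\xi_{12}$ and $\xi_{13}$, so both vanish. Its blocks $15$, $16$ and $17$ are $\xi_{12}$, $\xi_{13}$ and $0$. Therefore
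\[
v=u+e_{13}\otimes\xi+e_{14}\otimes\eta\qquad\mbox{with } u\in E_1+\dots+E_{12}.
\]

\item
By (\ref{eq:late}), $\im\Pi'$ contains $E_1,\dots,E_8$ and the spaces $m_j\otimes\K^k$ for $j\le11$. Hence it contains $E_1,\dots,E_{12}$, as well as $(e_{13}+e_{18})\otimes\xi$ and $(e_{14}+e_{19})\otimes\eta$. It also contains $v$, so
\[
e_{18}\otimes\xi+e_{19}\otimes\eta\in\im\Pi'.
\]
On the other hand, $\ker\Pi'$ contains $E_{29}$, $E_{30}$, $m_{26}\otimes\K^k$ and $m_{27}\otimes\K^k$, and hence $E_{18}$ and $E_{19}$. It follows that $\xi=\eta=0$. We have shown that $\im\Pi\subseteq E_1+\dots+E_{12}$.

\item
Let $\varphi$ map a vector to its blocks $13,\dots,16$. This map has rank $4k$ and vanishes on $\im\Pi$, so it has rank $4k$ on $\ker\Pi$. By the second part of Lemma~\ref{lem:cone} with $\theta=11k-2$ and $y=4k-1$, the space
\[
U=\ker\Pi\cap W_{8k}(L)
\]
has codimension at most $4k-1$ in $\ker\Pi$.

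A vector of $U$ is a combination of the columns of $A$ after the first $8k$. By (\ref{eq:early}), its blocks $2,\dots,5$ vanish. Among $m_9,\dots,m_{32}$, only $m_{10+y}$ involves $e_{2+y}$, so the coefficients of $m_{10},\dots,m_{13}$ vanish. No other column involves $e_{13},\dots,e_{16}$. Thus $\varphi$ vanishes on $U$ and has rank at most $4k-1$ on $\ker\Pi$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

Taking $k=\lfloor w/8\rfloor$ gives the banded lower bound of the main result. For $w=16$, the example already needs at least $33>2w$ layers.

\section{Decomposition of banded matrices based on sorting networks}

We move the two flags of a frame one after the other. Moving the first flag disturbs the second, and the main point is to bound this disturbance. The field is again arbitrary.

A \emph{path} of length $D$ is a sequence of $D+1$ flags in which consecutive flags never differ in two adjacent dimensions. The first lemma is the usual analysis of odd-even transposition sort \cite[Section 5.3.4]{Knuth}, stated for flags.

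\begin{lemma}\label{lem:sort}
Let $S$ and $T$ be increasing flags, let $h(a,b)=\dim(S_a\cap T_b)$, and let $D\ge0$ be an integer. If $a+b-2h(a,b)\le D$ whenever $h(a,b)<\min\{a,b\}$, then a path of length $D$ leads from $S$ to $T$.
\end{lemma}

\begin{proof}
By the Bruhat decomposition, there are a basis $v_1,\dots,v_N$ and a permutation $\pi$ with $S_a=\spn\{v_j\mid j\le a\}$ and $T_b=\spn\{v_j\mid\pi(j)\le b\}$. We sort the list of these vectors by the keys $\pi(j)$, comparing neighbours across the odd cuts and across the even cuts in alternate rounds. The spans of the initial segments of the list form a path. It remains to bound the number of rounds.

Fix $b$, and record only whether a key is low ($\le b$) or high ($>b$). This pattern evolves by exchanging a high entry with a low entry directly to its right. Number the high entries from the left and the low entries from the right. Call $(k,l)$ inverted if the $k$th high entry is initially to the left of the $l$th low entry. Such a pair is exchanged across the cut $k+b-l$.

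Suppose that at least one of $(k+1,l)$ and $(k,l+1)$ is inverted. Those that are inverted are exchanged across neighbouring cuts. After the last of these exchanges the pair $(k,l)$ is adjacent, and it is exchanged in the next round. If neither is inverted, then $(k,l)$ is adjacent from the start, say across the cut $a$, and it is exchanged by round $2$. In this case $k=a-h(a,b)$ and $l=b-h(a,b)$ are both positive.

Tracing any exchange back to a pair $(k,l)$ of the second kind shows that it occurs by round $2+(k-1)+(l-1)=a+b-2h(a,b)\le D$. As $b$ was arbitrary, the list is sorted after $D$ rounds.
\end{proof}

The next proof keeps a labelled triangular basis. This device is adapted from \cite[Section 7]{KMS07} and is related to Deodhar's decomposition \cite{Deodhar85}.

\begin{lemma}\label{lem:lift}
Let $V$ and $W$ be the image and kernel flags of a frame. Every path $V=V(0),\dots,V(D)$ is the sequence of image flags of a circuit that starts at this frame and satisfies
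\begin{equation}\label{eq:lift}
\dim\big(W_a(D)\cap W_c\big)=N-c-\dim\big(V_a(D)\cap W_c\big)\qquad\mbox{for }0\le a,c\le N.
\end{equation}
In particular, if $V_a(D)\cap W_a=0$ for all $a$, then $W(D)=W$. The same holds with the roles of images and kernels exchanged.
\end{lemma}

\begin{proof}
We maintain a basis $u_1,\dots,u_N$ with $W_c=\spn\{u_k\mid k>c\}$ for all $c$. We also maintain an ordering of this basis in which the first $a$ vectors span $V_a(t)$ and the others span $W_a(t)$. Initially the ordering is the natural one.

Suppose that $V_i$ has to change, and let $u_k$ and $u_l$ with $k<l$ be the vectors in the positions $i$ and $i+1$, in either order. The new $V_i$ is spanned by $V_{i-1}$ and either $u_l$ or some $u_k+\lambda u_l$. In the second case we replace $u_k$ by $u_k+\lambda u_l$, which preserves every $W_c$. In both cases we put the required vector in position $i$ and the other one in position $i+1$. This is a gate at the cut $i$.

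Each of the $N-c$ basis vectors spanning $W_c$ ends either among the first $a$ positions or among the others, which proves (\ref{eq:lift}). The case $c=a$ gives the second claim. The last claim follows by reversing the order of the positions.
\end{proof}

\begin{lemma}\label{lem:three}
Let $R$, $S$ and $T$ be increasing flags such that, for all $a$ and $c$,
\[
R_{c-w}\subseteq T_c\subseteq R_{c+w}\qquad\mbox{and}\qquad\dim(R_c\cap S_a)\ge\dim(R_c\cap T_a).
\]
Then a path of length $2w$ leads from $S$ to $T$.
\end{lemma}

\begin{proof}
The two assumptions imply $R_{c-w}\subseteq S_c\subseteq R_{c+w}$. Put $g(c,a)=\dim(R_c\cap T_a)$. Fix $a$ and $b$, and let $h=\dim(S_a\cap T_b)$, $p=\min\{a,b\}$ and $q=\max\{a,b\}$. Of the spaces $S_a$ and $T_b$, let $U$ be one of dimension $p$ and $U'$ the other. Then $U\subseteq R_{p+w}$ and $R_{q-w}\subseteq U'$. If $q-p\ge2w$, it follows that $h=p$.

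Assume now that $q-w<p+w$. We have
\[
h\ge\dim(U\cap R_{q-w})\ge g(q-w,p).
\]
Since $U$ and $U'\cap R_{p+w}$ both lie in $R_{p+w}$, we also have
\[
h\ge p+\dim(U'\cap R_{p+w})-(p+w)\ge g(p+w,q)-w.
\]
The spaces $R_{q-w}\cap T_q$ and $R_{p+w}\cap T_p$ lie in $R_{p+w}\cap T_q$ and intersect in $R_{q-w}\cap T_p$. Therefore
\[
g(q-w,p)+g(p+w,q)\ge g(q-w,q)+g(p+w,p)\ge(q-w)+p.
\]
Altogether $2h\ge a+b-2w$, and Lemma~\ref{lem:sort} applies.
\end{proof}

\begin{theorem}\label{thm:bandupper}
If $A$ and $A^{-1}$ have bandwidth $w\ge1$, then $\ell(A)\le4w$.
\end{theorem}

\begin{proof}
Let $V,W$ be the image and kernel flags of the frame of $\ii$, and let $X,Y$ be those of the frame of $A$. The assumption gives
\[
V_{c-w}\subseteq X_c\subseteq V_{c+w}\qquad\mbox{and}\qquad W_{c+w}\subseteq Y_c\subseteq W_{c-w}.
\]
Lemma~\ref{lem:three} with $R=S=V$ and $T=X$ yields a path of length $2w$ from $V$ to $X$. By Lemma~\ref{lem:lift}, it extends to a circuit that ends at a frame with flags $X$ and $\widetilde W$. Since $X_a\cap Y_a=0$, equation (\ref{eq:lift}) gives
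\[
\dim(\widetilde W_a\cap W_c)=N-c-\dim(X_a\cap W_c)\ge\dim(Y_a\cap W_c).
\]
Hence Lemma~\ref{lem:three} applies to $W$, $\widetilde W$ and $Y$, indexed by dimension, and yields a path of length $2w$ from $\widetilde W$ to $Y$. We extend it to a circuit by Lemma~\ref{lem:lift}, with images and kernels exchanged. Because $Y$ is complementary to $X$, the image flag returns to $X$.
\end{proof}

If $A$ is triangular, one of the two stages is not needed. If $A$ is unitary, we can take orthogonal complements as kernels in the first stage and stop there. In both cases $\ell(A)\le2w$, so the behaviour in Theorem~\ref{thm:bandlower} cannot occur. Theorem~\ref{thm:bandupper} also shows that any two frames in dimension $d$ are joined by a circuit of depth $4d$, which we use below for small blocks.

\section{Construction for dense matrices and analysis of its depth}

From now on $\K$ is infinite. A \emph{generic} choice is one that avoids the zeros of finitely many nonzero polynomials. The construction divides the space into two halves that are nearly the same for the initial and the final frame. It then repairs the difference and treats each half separately.

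\subsection{Sweeps}

A \emph{sweep} applies gates at the cuts $1,2,3,\dots$ in this order. The triangular scheme of Reck et al.\ \cite{Reck94} reduces a unitary matrix by one sweep per column. For a general matrix, a positive defect obstructs this procedure. We show that each additional sweep removes one unit of defect.

\begin{lemma}\label{lem:sweep}
Let $P$ be a frame in dimension $d$.
\begin{enumerate}
\item For every frame $Q$, there is a circuit from $P$ to $Q$ whose gates at the cut $i$ lie in layers $t$ with $i\le t\le 8d/3-i$.
\item For every projection $C$ of rank $d-r$, there is a circuit from $P$ to a frame containing $C$ whose gates at the cut $i$ lie in layers $t$ with $i\le t\le i+4r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be a frame and let $0\le r\le d-1$. We reach a frame that agrees with $Q$ at all cuts $b\ge d-r$. Let $\delta$ be the maximum of $\delta(P_a,Q_b)$ over $0\le a\le d$ and $d-r\le b\le d$. By Lemma~\ref{lem:overlap}, it is initially at most $\sigma=\min\{r,\lfloor d/3\rfloor\}$.

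Given vectors $z_a$ and linear forms $f_a$ with $f_a(P_az_a)\ne0$, put
\[
P'_{a-1}=P_a-\frac{(P_az_a)(f_aP_a)}{f_a(P_az_a)}\qquad\mbox{for }a=1,\dots,d,
\]
and $P'_d=\ii$. Then $P'_{a-1}\le P_a$ is a projection with image $\im P_a\cap\ker f_a$, and its transpose has image $\im P_a^*\cap z_a^\perp$. If these projections form a frame, it is reached from $P$ by one sweep. Let $Z$ and $Z^*$ be the spaces that define $\rho(P_a,Q_b)$. The spaces that define $\rho(P'_{a-1},Q_b)$ are $Z\cap\ker f_a$ and $Z^*\cap z_a^\perp$.

We use the following fact. If one side of a pairing of rank $\rho$ is intersected with a generic hyperplane, the new rank is the minimum of $\rho$ and the new dimension of that side. Indeed, if the pairing has a nonzero kernel on that side, the hyperplane does not contain this kernel and the rank is unchanged. Otherwise the new rank equals the new dimension.

We apply two kinds of sweeps.
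\begin{enumerate}
\item
\emph{Reducing the defect.} Take $f_a=f$ and $z_a=z$ for all $a$, choosing first $f$ and then $z$ generically. Then $P'$ is a frame. Since $Z$ and $Z^*$ have dimension at least $a+b-d$, the fact above gives
\[
\rho(P'_{a-1},Q_b)\ge\min\{\rho(P_a,Q_b),\,a+b-d-1\}.
\]
Thus $\delta(P'_{a-1},Q_b)\le\max\{\delta(P_a,Q_b)-1,0\}$. After $\sigma$ such sweeps we have $\delta\le0$.

\item
\emph{Splitting off the last coordinate.} Assume that $\delta\le0$ and $r\ge1$. Write $\ii-Q_{d-1}=yg$ with a vector $y$ and a form $g$. With $f$ and $z$ generic, put
\[
f_a=\begin{cases}g&\mbox{if }gP_a\ne0,\\ f&\mbox{otherwise,}\end{cases}
\qquad
z_a=\begin{cases}y&\mbox{if }P_ay\ne0,\\ z&\mbox{otherwise.}\end{cases}
\]
Then $f_a(P_az_a)\neq0$ by genericity, except possibly when $f_a=g$ and $z_a=y$. In that case the two spaces defining $\rho(P_a,Q_{d-1})$ have dimension $a-1$, and $\delta\le0$ says that their pairing is perfect. If $g(P_ay)$ were zero, then $P_ay$ would be a nonzero vector in the kernel of this pairing. Hence $g(P_ay)\ne0$.

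As $a$ grows, $f_a$ switches at most once, from $f$ to $g$. If $f_a=f$ and $f_{a+1}=g$, then
\[
\im P'_{a-1}\subseteq\im P_a\subseteq\im P_{a+1}\cap\ker g=\im P'_a.
\]
So the images are nested, and by the same argument so are those of the transposes. Thus $P'$ is a frame. Its member $P'_{d-1}$ equals $Q_{d-1}$.

Let $d-r\le b\le d-1$. If $f_a=g$, then $Z\cap\ker f_a=Z$. Otherwise it is a generic hyperplane section of $Z$. In both cases it is the intersection of two subspaces of $\im Q_{d-1}$ of dimensions $a-1$ and $b$, so its dimension is at least $a+b-d$. The same holds for $Z^*\cap z_a^\perp$. As $\rho(P_a,Q_b)\ge a+b-d$, we obtain
\[
\rho(P'_{a-1},Q_b)\ge(a-1)+b-(d-1).
\]
By the first part of Lemma~\ref{lem:overlap}, the overlap is unchanged when both projections are restricted to $\im Q_{d-1}$. Hence $\delta\le0$ holds in this space, with $d-1$ and $r-1$ in place of $d$ and $r$. We continue there.
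\end{enumerate}
Number the $\sigma+r$ sweeps by $k=0,1,\dots$, and place the gate of sweep $k$ at the cut $i$ in layer $i+2k$. This obeys the scheduling rule. Since $\sigma\le r$, the second claim follows by choosing $Q$ with $Q_{d-r}=C$; the case $C=0$ is trivial.

For the first claim, take $r=d-1$. The sweep $\sigma+l$ uses only the cuts $i\le d-1-l$. So the gates at the cut $i$ lie in layers up to $i+2(\sigma+d-1-i)\le8d/3-i$.
\end{proof}

\subsection{Dividing two frames into nearly equal halves}

We use Rado's theorem \cite{Rado42} in the following form. Given finitely many subspaces, one can choose a vector from each of them so that the chosen vectors are linearly independent, provided that for every $s$, any $s$ of the subspaces span a space of dimension at least $s$.

Let $n=\lfloor N/2\rfloor$ and $\tau(i)=\min\{i,N-i\}$.

\begin{lemma}\label{lem:split}
Let $P$ and $Q$ be frames in dimension $N\ge2$, let $m\ge2$ be even, and let $r=(\lceil N/m\rceil+1)^2$. There are circuits from $P$ to a frame $\widetilde P$ and from $Q$ to a frame $\widetilde Q$ with the following properties.
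\begin{enumerate}
\item Their gates at the cut $i$ lie in layers $t\le\tau(i)+4m$.
\item The intersection of the images of $\widetilde P_n$ and $\widetilde Q_n$ has codimension at most $r$ in each image. The same holds for the kernels.
\end{enumerate}
\end{lemma}

\begin{proof}
Divide the positions $1,\dots,2n$ into intervals of even size at most $m$. If $N$ is odd, let $\{N\}$ be one more interval. Denote the endpoints by $0=c_0<\dots<c_q=N$. We can arrange that $q^2\le r$. Let $V,W$ and $X,Y$ be the image and kernel flags of $P$ and $Q$. We identify both $V_{c_\alpha}/V_{c_{\alpha-1}}$ and $W_{c_{\alpha-1}}/W_{c_\alpha}$ with $B_\alpha=\im(P_{c_\alpha}-P_{c_{\alpha-1}})$.

\begin{enumerate}
\item
\emph{Two lists of vectors.} Choose a basis that contains a basis of every $V_i$ and of every $X_i$. A basis vector has type $(\alpha,\beta)$ if $\alpha$ and $\beta$ are minimal such that it lies in $V_{c_\alpha}\cap X_{c_\beta}$. Group the vectors of each type into pairs. At most $q^2$ vectors are left over. For each pair of type $(\alpha,\beta)$, draw an ordered pair of generic vectors from $V_{c_\alpha}\cap X_{c_\beta}$.

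We form a list $x_1,\dots,x_N$. The $\alpha$th interval begins with one generic vector of $V_{c_\alpha}$ for each leftover vector of a type $(\alpha,\cdot)$. It continues with the drawn pairs of the types $(\alpha,\beta)$, in order of decreasing $\beta$. An interval of even size has an even number of leftover vectors. Hence, for $k\le n$, the vectors $x_{2k-1}$ and $x_{2k}$ are drawn from the same subspace.

For $p$ in the $\alpha$th interval, $x_p$ is drawn from a subspace whose image in $B_\alpha$ has dimension at least $c_\alpha-p+1$. For a leftover vector, this image is all of $B_\alpha$. For a pair of type $(\alpha,\beta)$, it contains the images of all basis vectors of the types $(\alpha,\beta')$ with $\beta'\le\beta$.

We apply the mirror image of this recipe to $W$ and $Y$, filling the positions from the right. This gives a list $x'_1,\dots,x'_N$ in which $x'_{2k-1}$ and $x'_{2k}$ are drawn from the same subspace. For $p$ in the $\alpha$th interval, $x'_p$ is drawn from a subspace of $W_{c_{\alpha-1}}$ whose image in $B_\alpha$ has dimension at least $p-c_{\alpha-1}$.

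\item
\emph{The lists define a frame.} Let $c_{\alpha-1}\le a\le c_\alpha$. Generically, the vectors $x_p$ with $c_{\alpha-1}<p\le a$ and $x'_p$ with $a<p\le c_\alpha$ map to a basis of $B_\alpha$. To see this, choose them in the order $x'_{a+1},\dots,x'_{c_\alpha},x_a,\dots,x_{c_{\alpha-1}+1}$. By the dimension bounds above, each can be taken outside the span of its predecessors in $B_\alpha$.

It follows that $\spn\{x_p\mid p\le a\}$ and $\spn\{x'_p\mid p>a\}$ are the image and kernel flags of a frame that agrees with $P$ at all cuts $c_\alpha$. We reach this frame in $4m$ layers by applying Theorem~\ref{thm:bandupper} in all intervals in parallel.

\item
\emph{Separating odd from even positions.} For $t=2,\dots,n$, exchange the entries in the positions $i$ and $i+1$ of both lists, for $i=t,t+2,\dots,2n-t$. By induction on $t$, after such an exchange the first $i$ entries of the first list are
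\[
x_p\quad\mbox{for } p\le i-t,\qquad\qquad x_p\quad\mbox{for odd $p$ with } i-t<p\le i+t,
\]
and the last $N-i$ entries of the second list are
\[
x'_p\quad\mbox{for } p>i+t,\qquad\qquad x'_p\quad\mbox{for even $p$ with } i-t<p\le i+t.
\]
To obtain a circuit, we must show that these $N$ vectors generically form a basis. It suffices to find one admissible choice for which they do.

Start from a choice as in step 2, and work modulo the $x_p$ with $p\le i-t$ and the $x'_p$ with $p>i+t$. The quotient has dimension $2t$. It is the direct sum of the $t$ planes $\spn\{x_{2k-1},x_{2k}\}$ with $i-t<2k\le i+t$, and also of the corresponding $t$ planes $\spn\{x'_{2k-1},x'_{2k}\}$. Any $s$ planes of the first kind and $s'$ of the second kind span a space of dimension at least $2\max\{s,s'\}\ge s+s'$. By Rado's theorem, one vector from each plane gives a basis of the quotient. We change the basis of each plane so that this vector is $x_{2k-1}$ or $x'_{2k}$, respectively. This choice is admissible, since both vectors of a plane are drawn from the same subspace.
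\end{enumerate}
The gates of step 3 at the cut $i$ have $t\le\tau(i)$, which proves the first property for $P$. The final projection $\widetilde P_n$ has image $\spn\{x_1,x_3,\dots,x_{2n-1}\}$, and its kernel contains $x'_2,x'_4,\dots,x'_{2n}$.

For $Q$ we exchange the roles of $\alpha$ and $\beta$. We use \emph{the same} ordered pairs of drawn vectors, and new generic vectors for the leftovers. All requirements for $P$ and for $Q$ are the nonvanishing of finitely many nonzero polynomials, so they can be met at once. The images of $\widetilde P_n$ and $\widetilde Q_n$ then share one basis vector for each pair, hence at least $(N-q^2)/2$ independent vectors. The same holds for the kernels. Both codimensions are at most $(q^2+1)/2\le r$.
\end{proof}

\subsection{The complete circuit}

\begin{theorem}\label{thm:denseupper}
Over an infinite field, every invertible matrix $A$ of size $N$ satisfies $\ell(A)\le\frac43N+O(N^{2/3})$, where the implied constant is absolute.
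\end{theorem}

\begin{proof}
Let $N\ge2$, and let $P$ and $Q$ be the frames of $\ii$ and $A$. Apply Lemma~\ref{lem:split} with $m=2\lceil N^{2/3}\rceil$, so that $r=O(N^{2/3})$. Put $\Pi=\widetilde P_n$ and $\Pi'=\widetilde Q_n$. By Lemma~\ref{lem:overlap}, there are projections
\[
C\le\Pi,\Pi'\qquad\mbox{and}\qquad C'\le\ii-\Pi,\,\ii-\Pi'
\]
of ranks $n-r_1$ and $N-n-r_2$, with $r_1,r_2\le2r$. The circuit has five stages. For the first four, we list the layers $t$ that the gates at the cut $i$ occupy before the stages are delayed.
\begin{enumerate}
\item Pass from $P$ to $\widetilde P$. Here $t\le\tau(i)+4m$.

\item Apply the second part of Lemma~\ref{lem:sweep} in $\im\Pi$, and its mirror image in $\ker\Pi$. This puts $C$ at the cut $n-r_1$ and $\ii-C'$ at the cut $n+r_2$. Here $\tau(i)\le t\le\tau(i)+8r$.

\item We have $C\le\Pi'\le\ii-C'$. By Theorem~\ref{thm:bandupper}, a circuit of depth at most $16r$ between the cuts $n-r_1$ and $n+r_2$ puts $\Pi'$ at the cut $n$. We start it after layer $n$. These cuts satisfy $n-2r\le\tau(i)\le n$, so $\tau(i)\le t\le\tau(i)+18r$.

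\item Apply the first part of Lemma~\ref{lem:sweep} in $\im\Pi'$, and its mirror image in $\ker\Pi'$, to reach $\widetilde Q$. Both spaces have dimension at most $(N+1)/2$, so $\tau(i)\le t\le4N/3+2-\tau(i)$.

\item Run the circuit from $Q$ to $\widetilde Q$ backwards.
\end{enumerate}
Delay the stages 2, 3 and 4 by $4m+2$, $4m+8r+4$ and $4m+26r+6$ layers, respectively. Since $\tau$ changes by at most $1$ between adjacent cuts, the scheduling rule holds for the first four stages. Their gates at the cut $i$ now lie in layers up to $T-\tau(i)$, where
\[
T=\lceil4N/3\rceil+4m+26r+8.
\]
For stage 5, we move a gate from layer $t$ of the circuit for $Q$ to layer $T+4m+2-t$. At the cut $i$ this is at least $T+2-\tau(i)$, so the scheduling rule still holds. The total depth is at most $T+4m+1=\frac43N+O(N^{2/3})$, and Lemma~\ref{lem:circuit} completes the proof.
\end{proof}

Theorems~\ref{thm:denselower} and~\ref{thm:denseupper} give the first part of the main result. Theorems~\ref{thm:bandlower} and~\ref{thm:bandupper} give the second.

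\section{Conclusions}

We have determined the worst-case length of an invertible matrix over an infinite field up to lower-order terms. It exceeds the bound $N$ for unitary and generic complex matrices by the factor $4/3$. The same quantity, the defect of a pair of projections, explains both bounds. It can be as large as a third of the dimension, and sweeps remove it one unit at a time.

For banded matrices with banded inverses, the quadratic bound used in \cite{TW12} can be replaced by $4w$, but not by $cw+o(w)$ for any $c<17/8$. We have not found the optimal constant between these values. We also do not know whether the error term in Theorem~\ref{thm:denseupper} can be made bounded, or whether that theorem holds over finite fields.

\begin{thebibliography}{99}

\bibitem{ALSY11}
C.~Albert, C.-K.~Li, G.~Strang and G.~Yu, \emph{Permutations as product of parallel transpositions}, SIAM J. Discrete Math. 25, pp.~1412--1417, 2011.

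\bibitem{CP16}
D.~Cifuentes and P.~A.~Parrilo, \emph{An efficient tree decomposition method for permanents and mixed discriminants}, Linear Algebra Appl. 493, pp.~45--81, 2016.

\bibitem{Clements16}
W.~R.~Clements, P.~C.~Humphreys, B.~J.~Metcalf, W.~S.~Kolthammer and I.~A.~Walmsley, \emph{Optimal design for universal multiport interferometers}, Optica 3, pp.~1460--1465, 2016.

\bibitem{Deodhar85}
V.~V.~Deodhar, \emph{On some geometric aspects of Bruhat orderings. I. A finer decomposition of Bruhat cells}, Invent. Math. 79, pp.~499--511, 1985.

\bibitem{JK26}
J.-H.~Ju and T.~Kim, \emph{Structured matrix factorization length}, 2026; arXiv:2606.07407.

\bibitem{Knuth}
D.~E.~Knuth, \emph{The Art of Computer Programming, Vol.~3: Sorting and Searching}, 2nd ed., Addison-Wesley, 1998.

\bibitem{KMS07}
S.~A.~Kutin, D.~P.~Moulton and L.~M.~Smithline, \emph{Computation at a distance}, 2007; quant-ph/0701194.

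\bibitem{Panova12}
G.~Panova, \emph{Factorization of banded permutations}, Proc. Amer. Math. Soc. 140, 2012; arXiv:1007.1760.

\bibitem{Rado42}
R.~Rado, \emph{A theorem on independence relations}, Quart. J. Math. 13, pp.~83--89, 1942.

\bibitem{Reck94}
M.~Reck, A.~Zeilinger, H.~J.~Bernstein and P.~Bertani, \emph{Experimental realization of any discrete unitary operator}, Phys. Rev. Lett. 73, pp.~58--61, 1994.

\bibitem{SE10}
M.~D.~Samson and M.~F.~Ezerman, \emph{Factoring permutation matrices into a product of tridiagonal matrices}, 2010; arXiv:1007.3467.

\bibitem{Strang10}
G.~Strang, \emph{Fast transforms: Banded matrices with banded inverses}, Proc. Natl. Acad. Sci. 107, pp.~12413--12416, 2010.

\bibitem{Strang11}
G.~Strang, \emph{Groups of banded matrices with banded inverses}, Proc. Amer. Math. Soc. 139, pp.~4255--4264, 2011.

\bibitem{TW12}
K.~Temme and P.~Wocjan, \emph{Efficient computation of the permanent of block factorizable matrices}, 2012; arXiv:1208.6589.

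\bibitem{Ye16}
K.~Ye, \emph{New classes of matrix decompositions}, 2016; arXiv:1605.05626.

\end{thebibliography}
\end{document}
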